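# Gradient Convergence and Last-Iterate Rates of a Three-Term Conjugate Gradient Method for Analytic Functions with Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Liu, He, Babaie-Kafaki and Ghanbari proved that their three-term conjugate gradient method with strong Wolfe steps satisfies $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz near it. We keep the method and both assumptions. If the objective is also real analytic or definable in an o-minimal structure, we prove $\lim\|g_k\|=0$ for all parameter values. For analytic and semialgebraic objectives we obtain $\|g_k\|=o(k^{-1/2})$ and $\sum\|g_k\|^2<\infty$, with R-linear decay when the Łojasiewicz exponent is $1/2$. For general objectives and a positive conjugacy parameter, $\lim\|g_k\|=0$ is guaranteed if and only if the restart parameter is at least $1/3$ or the dimension is at most two.

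**Keywords:** three-term conjugate gradient method, strong Wolfe conditions, last-iterate convergence, Łojasiewicz inequality.

**AMS Subject Classification:** 65K05; 90C26; 90C30.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is continuously differentiable with gradient $g$. We write $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$. All norms are Euclidean.

A conjugate gradient (CG) method generates
$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,$$
where $d_k$ combines $-g_k$ with the previous direction. The Polak–Ribière–Polyak (PRP) weight of that direction is
$$\beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.$$
Zhang, Zhou and Li [20] and Cheng [5] added terms that enforce $g_k^Td_k=-\|g_k\|^2$. Dong, Liu, He, Babaie-Kafaki and Ghanbari [9] combined the two resulting directions so that the Dai–Liao condition [6], with a parameter $t\ge0$, also holds. Their method, NPRP, has a restart test governed by $\eta\in(0,1)$. Their main result [9, Theorem 5] is
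$$\liminf_{k\to\infty}\|g_k\|=0,\tag{1.1}$$
for a bounded level set and a Lipschitz gradient.

Conclusion (1.1) is the usual outcome of the argument of Gilbert and Nocedal [11] for nonconvex functions; see also [13, 16]. It gives no rate and allows nonstationary accumulation points.

Stronger conclusions are known in other settings. Grippo and Lucidi [12] obtain $\lim\|g_k\|=0$ for PRP with a special line search. Wu [19] alters the three-term formula so that $\|d_k\|=O(\|g_k\|)$. The complexity bounds of [4, 15, 17] rest on restarts that control the length or the angle of $d_k$, and the rates of [7] assume strong convexity. For analytic functions, Absil, Mahony and Andrews [1] treat Wolfe methods under an angle condition. These results do not cover NPRP, for which $\|d_k\|/\|g_k\|$ can be unbounded.

We prove the following for the unmodified NPRP method, always under the assumptions of [9].

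- **Main result (Theorems 3 and 8).** Suppose that $g/\|g\|$ has uniformly bounded variation along lines near the level set, as it does for every analytic or definable $f$. Then $\lim\|g_k\|=0$ for all $\eta$ and $t$. For analytic and semialgebraic $f$, the function values and the smallest gradient obey the standard Łojasiewicz rates of steepest descent. The last gradient does too, up to an arbitrarily small loss in the exponent.
- **General functions (Theorem 2).** We always have $\min_{j\le k}\|g_j\|=O(k^{-1/4})$, which contains (1.1). If $\eta\ge1/3$ or $n\le2$, then $\lim\|g_k\|=0$.
- **Sharpness (Theorem 9).** If $t>0$, $\eta<1/3$ and $n\ge3$, the full limit fails for some coercive $C^\infty$ function and some strong Wolfe steps. This range includes the values $t=0.8$, $\eta=10^{-5}$ used in [9].

## 2 Motivation and Properties

We first recall the method of [9]. The stopping test is omitted, and we assume $g_k\ne0$ for all $k$. Put
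$$\gamma_k=\|g_k\|,\quad v_k=\frac{g_k}{\gamma_k},\quad T_k=I-v_kv_k^T,\quad \tau_k=\frac{g_k^Td_{k-1}}{\gamma_{k-1}^2},\quad \zeta_k=\frac{v_k^Ty_{k-1}}{\|y_{k-1}\|},$$
and let $K=\{k\ge2:\ 0<\zeta_k<1-\eta\}$. The direction is
$$d_k=\begin{cases}-g_k,&k\notin K,\\ -g_k+\beta_k^{PRP}d_{k-1}-\tau_ky_{k-1}+\tau_k\xi_kT_ky_{k-1},&k\in K,\end{cases}\tag{2.1}$$
where
$$\xi_k=\frac{\|y_{k-1}\|^2+t\,s_{k-1}^Tg_{k-1}-g_k^Ty_{k-1}}{\|T_ky_{k-1}\|^2}.$$

**Algorithm 2.1 (NPRP method [9])**

*Step 0.* Fix $0<\rho<\sigma<1$, $t\ge0$, $\eta\in(0,1)$ and $x_1$. Put $k=1$.

*Step 1.* Form $d_k$ by (2.1).

*Step 2.* Take any $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies
$$f_{k+1}-f_k\le\rho\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{2.2}$$

*Step 3.* Increase $k$ by one and go to Step 1.

Since $T_kg_k=0$, (2.1) gives $g_k^Td_k=-\gamma_k^2$. With (2.2), this yields
$$\|d_k\|\ge\gamma_k,\qquad |\tau_{k+1}|\le\sigma,\qquad y_k^Td_k\ge(1-\sigma)\gamma_k^2.\tag{2.3}$$
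In particular $y_k\neq0$, so $\zeta_{k+1}$ is defined.

In [9], the test $\zeta_k<1-\eta$ serves to control $\xi_k$. Our analysis uses a second consequence of it: between restarts, the gradient cannot change without changing its direction.

Let $\beta_k=\beta_k^{PRP}$ for $k\in K$ and $\beta_k=0$ otherwise. Define
$$\chi=\frac1{\sqrt{\eta(2-\eta)}}>1,\qquad \bar\beta=\frac{1-\eta}{2\eta},\qquad t_1=\frac{t\chi}{1-\sigma},$$
and, for $k\geq2$,
$$R_k=d_k-\beta_kd_{k-1},\qquad \omega_k=\frac{\|y_{k-1}\|}{\gamma_{k-1}},\qquad h_k=t_1\min\Big\{\|s_{k-1}\|,\frac{\alpha_{k-1}\gamma_{k-1}}{\omega_k}\Big\}.$$

**Theorem 1.** *For every $k\in K$,*
$$\omega_k\le\chi\min\{1,\|v_k-v_{k-1}\|\},\qquad \gamma_k\le(1+\omega_k)\gamma_{k-1}\le2\chi\gamma_{k-1},\tag{2.4}$$
$$0<\beta_k<\bar\beta,\qquad \beta_k\le\omega_k\gamma_k/\gamma_{k-1}\le2\chi\omega_k,\tag{2.5}$$
$$\|R_k\|\le4\chi\gamma_{k-1}+h_k,\tag{2.6}$$
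$$\|d_k\|\le\chi\gamma_k+h_k+\beta_k\|d_{k-1}\|.\tag{2.7}$$
*If $n\le2$, the last term of (2.7) can be omitted.*

*Proof.* Abbreviate $y=y_{k-1}$, $s=s_{k-1}$ and $T=T_k$. We have $\|Ty\|=(1-\zeta_k^2)^{1/2}\|y\|\ge\|y\|/\chi$ and
$$Ty=-\gamma_{k-1}Tv_{k-1}=\gamma_{k-1}T(v_k-v_{k-1}).$$
This proves (2.4). Next,
$$\gamma_{k-1}^2=\|g_k-y\|^2\ge2(1-\zeta_k)\gamma_k\|y\|,$$
so $\beta_k\le\zeta_k/(2(1-\zeta_k))<\bar\beta$. The rest of (2.5) follows from $\zeta_k>0$ and the Cauchy–Schwarz inequality.

By (2.3), $|g_k^Ts|\le\alpha_{k-1}\gamma_{k-1}^2\le y^Ts/(1-\sigma)$. Hence $t|g_k^Ts|/\|Ty\|\le h_k$. The definition of $\xi_k$ gives
$$\tau_k\xi_k\|Ty\|^2=-\tau_kg_{k-1}^Ty-t\,g_k^Ts.$$
Thus $\|R_k\|\le\gamma_k+\|y\|+\chi\gamma_{k-1}+h_k$, which implies (2.6).

The same identity and $y^Td_{k-1}=(1+\tau_k)\gamma_{k-1}^2$ give $y^Td_k=-t\,g_k^Ts$. This equation and $g_k^Td_k=-\gamma_k^2$ determine the component of $d_k$ in $\operatorname{span}\{g_k,y\}$. If $\Pi$ is the orthogonal projector onto the complement of this plane, then
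$$d_k=-g_k+\frac{g_k^Ty-t\,g_k^Ts}{\|Ty\|^2}\,Ty+\beta_k\Pi d_{k-1}.\tag{2.8}$$
The vector $-g_k+(g_k^Ty)Ty/\|Ty\|^2$ has norm $\gamma_k(1-\zeta_k^2)^{-1/2}\le\chi\gamma_k$, and (2.7) follows. Finally, $\Pi=0$ if $n=2$, and $K$ is empty if $n=1$. □

## 3 Convergence Analysis

We begin with the hypotheses of [9].

**Assumption 3.1.** The set $\Omega=\{x:f(x)\le f(x_1)\}$ is bounded, and $g$ is $L$-Lipschitz on a neighborhood $\Omega_0$ of $\Omega$.

Let $D=\operatorname{diam}\Omega$ and $\Gamma=\max_\Omega\|g\|$. We may take $\Omega_0$ bounded. We enlarge $L$ so that $\Omega_0$ contains all points within distance $\Gamma/L$ of $\Omega$. Put
$$f_\infty=\lim f_k,\qquad \Delta_k=f_k-f_\infty>0.$$
The letter $C$ denotes positive constants that may change from line to line. They never depend on an iteration index or on the number $\varepsilon$ used below.

From (2.2), (2.3) and (2.6),
$$\rho\alpha_k\gamma_k^2\le\Delta_k-\Delta_{k+1},\qquad (1-\sigma)\gamma_k^2\le L\alpha_k\|d_k\|^2,\qquad \|R_k\|\le M:=4\chi\Gamma+t_1D.\tag{3.1}$$

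As in [11], we follow the unit directions $u_k=d_k/\|d_k\|$. For nonzero vectors,
$$\Big\|\frac p{\|p\|}-\frac{p'}{\|p'\|}\Big\|\le\frac{2\|p-p'\|}{\|p\|}.\tag{3.2}$$
Since $\beta_k\ge0$, it follows that
$$\|u_k-u_{k-1}\|\le2\|R_k\|/\|d_k\|.\tag{3.3}$$
This is trivial when $\beta_k=0$. Summing $\|s_k\|=u_k^T(x_{k+1}-x_k)$ by parts gives, for $a<b$,
$$\sum_{k=a}^{b-1}\|s_k\|=u_{b-1}^T(x_b-x_a)-\sum_{k=a+1}^{b-1}(u_k-u_{k-1})^T(x_k-x_a)\le D+2D\sum_{k=a+1}^{b-1}\frac{\|R_k\|}{\|d_k\|}.\tag{3.4}$$
This quantifies the observation of [11] that a nearly straight path in $\Omega$ cannot be long.

**Theorem 2.** *Let Assumption 3.1 hold.*

*(i) For all parameter values, $\min_{j\le k}\gamma_j=O(k^{-1/4})$.*

*(ii) If $\eta\ge1/3$ or $n\le2$, then $\sum\gamma_k^4<\infty$. In particular, $\gamma_k\to0$.*

*Proof.* (i) Put $A_k=\|s_k\|\|d_k\|/\gamma_k\ge\|s_k\|$. By (3.1), $\gamma_k\le CA_k$, so $\gamma_{k+1}\le\gamma_k+L\|s_k\|\le CA_k$. Also $h_{k+1}\le t_1A_k$ and $\beta_{k+1}\|d_k\|\le2\chi LA_k$. Therefore, whether or not $k+1\in K$,
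$$\|d_{k+1}\|\le C\|s_k\|\|d_k\|/\gamma_k.\tag{3.5}$$

Fix $N\geq2$, and let $\varepsilon=\min_{k\le N}\gamma_k$ and $w_k=1/\|d_k\|$. For $k<N$, (3.5) gives $w_k^2\le C\alpha_kw_{k+1}/\varepsilon$, and hence
$$w_k\le\tfrac12w_{k+1}+C\alpha_k/\varepsilon.$$
We have $w_N\le1/\varepsilon$, and $\sum_{k<N}\alpha_k\le C\varepsilon^{-2}$ by (3.1). Thus $\sum_{k<N}w_k\le C\varepsilon^{-3}$, and (3.4) gives $\sum_{k<N}\|s_k\|\le C\varepsilon^{-3}$.

Multiply the inequalities (3.5) and apply the arithmetic–geometric mean inequality:
$$\frac\varepsilon\Gamma\le\frac{\|d_N\|}{\|d_1\|}\le\Big(\frac{C\varepsilon^{-4}}{N-1}\Big)^{N-1}.$$
Hence $N-1\le\max\{eC\varepsilon^{-4},\log(\Gamma/\varepsilon)\}$, which proves (i).

(ii) By (3.1), it suffices to show that $\{d_k\}$ is bounded. For $n\le2$, Theorem 1 gives $\|d_k\|\le\chi\Gamma+t_1D$.

Let $\eta\ge1/3$, so that $\beta_k\le1$. Put $C_1=16\chi^2L+t_1$ and take $\Lambda>\max\{4M,4C_1D\}$. Suppose that $\|d_b\|>3\Lambda/2$, with $b$ minimal. Let $a<b$ be the last index before $b$ with $\|d_a\|\le\Lambda$. For $a<k\le b$,
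$$\beta_k\ge\frac{\Lambda-M}{3\Lambda/2}\ge\frac12.$$
Then (2.5) gives $\gamma_{k-1}\le4\chi L\|s_{k-1}\|$, and (2.6) gives $\|R_k\|\le C_1\|s_{k-1}\|$.

By (3.4), the length $\ell=\sum_{k=a}^{b-1}\|s_k\|$ satisfies $\ell\le D+2C_1D\ell/\Lambda$, so $\ell\le2D$. Since $\beta_k\le1$,
$$\Lambda/2\le\|d_b\|-\|d_a\|\le C_1\ell\le2C_1D.$$
This contradicts the choice of $\Lambda$. □

To obtain the full limit for every $\eta$, we use the following property of $v=g/\|g\|$.

**Assumption 3.2 (bounded turning).** There is $V<\infty$ such that
$$\sum_{i=1}^m\|v(z_i)-v(z_{i-1})\|\le V$$
whenever $z_0,\dots,z_m\in\Omega_0$ are nonstationary points lying in this order on a line.

For the faster rates we also use the Łojasiewicz inequality along the run:
$$\gamma_k\ge\mu\Delta_k^\theta\quad\text{for all }k,\qquad\text{with some }\mu>0,\ \theta\in[1/2,1).\tag{3.6}$$

**Theorem 3.** *Let Assumption 3.1 hold. Then Assumption 3.2 holds in each of these cases:*

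*(a) $f$ is real analytic;*

*(b) $f$ is definable in an o-minimal expansion of the real field, for example semialgebraic;*

*(c) $f$ is $C^3$ and its Hessian is nonsingular at every stationary point.*

*Moreover, (3.6) holds if $f$ is analytic or semialgebraic, and it holds with $\theta=1/2$ in case (c).*

*Proof.* Let $B$ be an open ball containing $\Omega_0$. In cases (a) and (b), $f|_B$ is definable; for (a) we use the structure $\mathbb R_{\rm an}$. The restrictions of the components of $v$ to lines in $B$ therefore form a definable family.

We use the uniform form of the monotonicity theorem [10, Section 4]. For a definable family of functions of one variable, there is $J$ such that each domain splits into at most $J$ points and intervals on which the function is monotone. The components of $v$ take values in $[-1,1]$, so $V=4nJ$ works.

In case (c), $\bar B$ contains finitely many stationary points. Along a line with unit direction $u$, the derivative of $v$ has norm $\|g\wedge\nabla^2f\,u\|/\|g\|^2$. This is bounded away from the stationary points. Place one of them at the origin, let $H$ be its Hessian, and write the line as $x=p+\lambda u$ with $p\perp u$. Near the origin,
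$$g\wedge\nabla^2f\,u=Hp\wedge Hu+O(\|x\|^2),\qquad \|g\|\ge\|x\|/C.$$
The derivative of $v$ is thus bounded by $C+C\|p\|/(\|p\|^2+\lambda^2)$, whose integral over a chord of $B$ is bounded independently of the line. Passing through a stationary point adds at most $2$ to the variation.

For analytic or $C^1$ semialgebraic $f$, every $\bar x$ has a neighborhood on which $\|g(x)\|\ge\mu|f(x)-f(\bar x)|^\theta$ for some $\mu>0$ and $\theta\in[1/2,1)$. This is the Łojasiewicz inequality; see [3, Theorem 3.1]. In case (c), Taylor's formula gives it with $\theta=1/2$.

Finitely many such neighborhoods cover $\Omega\cap\{f=f_\infty\}$, and together they contain all but finitely many iterates. Taking the largest exponent and decreasing $\mu$ gives (3.6). □

In Theorems 4–7, Assumptions 3.1 and 3.2 are in force, and $W=\chi(V+1)$. We first transfer the turning bound to iterates that lie close to a line.

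**Theorem 4.** *Let $i+1,\dots,j\in K$. Suppose that $z_i,\dots,z_j$ lie in this order on a line and*
$$\sum_{k=i}^j\frac{L\|x_k-z_k\|}{\gamma_k}\le\frac14.\tag{3.7}$$
*Then $\sum_{k=i+1}^j\omega_k\le W$ and $\gamma_j\le e^W\gamma_i$.*

*Proof.* Condition (3.7) implies $z_k\in\Omega_0$ and $g(z_k)\ne0$. By (3.2), $\sum_{k=i}^j\|v_k-v(z_k)\|\le1/2$. Hence $\sum_{k=i+1}^j\|v_k-v_{k-1}\|\le V+1$, and both claims follow from (2.4). □

The next theorem shows that a sequence of small steplengths forces the directions to shrink geometrically.

**Theorem 5.** *There are $\alpha_*>0$, an integer $q\ge1$ and $C_0\ge1$ with the following properties. Call $k$ idle if $\alpha_k<\alpha_*$.*

*(i) Every idle $k$ belongs to $K$ and satisfies*
$$\|d_k\|\le2(\beta_k+t_1\alpha_{k-1})\|d_{k-1}\|.\tag{3.8}$$

*(ii) If $a,\dots,a+q$ are idle, then $\|d_{a+q}\|\le\|d_a\|/e$.*

*(iii) If $i,\dots,j$ are idle, then*
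$$\|d_j\|\le C_0e^{-(j-i)/q}\|d_i\|.\tag{3.9}$$

*Proof.* Put
$$q=\lceil8e\chi W\rceil,\qquad G=2(\bar\beta+1),\qquad \beta_*=1/(4eG^q).$$
Require $\alpha_*\le(1-\sigma)/(4\chi^2L)$ and $t_1\alpha_*\le\beta_*$. One more upper bound on $\alpha_*$ is imposed below.

If $k$ is idle, (3.1) gives $\|d_k\|\ge2\chi\gamma_k$. Thus $k\in K$, and (2.7) gives (3.8).

For (ii), each ratio $\|d_k\|/\|d_{k-1}\|$ with $a<k\le a+q$ is at most $G$. If some $\beta_k\le\beta_*$ in this range, the product of the ratios is at most $4\beta_*G^{q-1}\le1/e$.

Suppose instead that $\beta_k>\beta_*$ throughout. By (2.4) and (2.5),
$$\beta_*/\chi\le\gamma_k/\gamma_{k-1}\le2\chi,\qquad \omega_k\ge\beta_*/(2\chi).$$
Hence $h_k\le2\chi\gamma_{k-1}$ and $\|R_k\|\le6\chi\gamma_{k-1}$. Put $\pi_a=1$ and $\pi_k=\beta_{a+1}\cdots\beta_k>0$. Iterating $d_k=R_k+\beta_kd_{k-1}$, we obtain
$$\|d_k-\pi_kd_a\|\le C'\gamma_a,\qquad \gamma_k\ge\gamma_a/C'\qquad(a\le k\le a+q),$$
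where $C'$ depends only on $\eta$ and $q$.

The points
$$z_k=x_a+\Big(\sum_{l=a}^{k-1}\alpha_l\pi_l\Big)d_a$$
are ordered on a line, and $\|x_k-z_k\|\le qC'\alpha_*\gamma_a$. We require $Lq(q+1)C'^2\alpha_*\le1/4$, so that (3.7) holds. By (3.8), each ratio is at most $4\beta_k\le8\chi\omega_k$. Theorem 4 and the arithmetic–geometric mean inequality now give
$$\frac{\|d_{a+q}\|}{\|d_a\|}\le\Big(\frac{8\chi W}q\Big)^q\le\frac1e.$$

Part (iii) follows from (ii) and the bound $G$ on single ratios, with $C_0=eG^q$. □

Since $\|d_k\|\ge\gamma_k$, this contraction limits the number of idle steps.

**Theorem 6.** *Let $\psi$ be positive and nondecreasing on $(0,\Delta_1]$, with $\gamma_k\ge\psi(\Delta_k)$ for $k\le N$. Then*
$$N\le C\Big(1+\log\frac{\psi(\Delta_1)}{\psi(\Delta_{N+1})}+\int_{\Delta_{N+1}}^{\Delta_1}\frac{dz}{\psi(z)^2}\Big),\tag{3.10}$$
*where $C$ is independent of $N$ and $\psi$.*

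*Proof.* For $k\le N$, put
$$\psi_k=\psi(\Delta_k),\qquad a_k=\alpha_k\gamma_k^2/\psi_k^2\ge\alpha_k,\qquad \Phi_k=\log(\|d_k\|/\psi_k)\ge0.$$
By (3.1), $S=\sum_{k\le N}a_k$ is at most $1/\rho$ times the integral in (3.10).

For $k\in K$, Theorem 1 gives $\|d_k\|\le(2\chi^2+\bar\beta+t_1\alpha_{k-1})\|d_{k-1}\|$. For $k\notin K$, (3.1) gives $\alpha_k\ge(1-\sigma)/L$, so $\Phi_k\le\gamma_k^2/\psi_k^2\le Ca_k$. Therefore $\Phi_1\le CS$ and
$$\Phi_k-\Phi_{k-1}-\log(\psi_{k-1}/\psi_k)\le C(1+a_{k-1}+a_k)\qquad(2\le k\le N).\tag{3.11}$$

Consider the $J=\lfloor(N-1)/q\rfloor$ windows $[1+(j-1)q,\,1+jq]$, $1\le j\le J$. At most $S/\alpha_*$ indices up to $N$ are not idle, so at most $2S/\alpha_*$ windows contain such an index. On these windows we use (3.11).

On every other window, Theorem 5(ii) shows that the left sides of (3.11) sum to at most $-1$ over its $q$ steps. Adding over all windows gives
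$$0\le\Phi_{1+Jq}\le-J+CS+\log(\psi_1/\psi_N),$$
and (3.10) follows. □

Theorem 6 produces small gradients, but does not yet prevent later gradients from being large. The next theorem does this.

**Theorem 7.** *For each $\nu>0$ there are $\varepsilon_0\in(0,1/e)$ and $C_\nu$ such that, if $0<\varepsilon\le\varepsilon_0$ and $\Delta_m\le\varepsilon^{2+\nu}$, then*
$$\gamma_k<\varepsilon\qquad\text{for all }k\ge C_\nu\big(m+\log(1/\varepsilon)\big).$$

*Proof.* Constants in this proof may depend on $\nu$, and $\varepsilon$ is taken small in terms of them. Put
$$\Lambda=(2\chi e^W)^{3+8/\nu},\qquad \delta=\varepsilon/\Lambda,\qquad A=\Lambda^2\varepsilon^\nu/\rho.$$
By (3.1), every $k\ge m$ with $\gamma_k\ge\delta$ satisfies $\alpha_k\le A<\alpha_*$.

*Step 1: The gradient falls below $\delta$.* The bound $\|d_k\|\le M+\bar\beta\|d_{k-1}\|$ gives $\|d_m\|\le C^m$. If $\gamma_k\ge\delta$ for $m\le k\le j$, then (3.9) gives $\delta\le C_0e^{-(j-m)/q}C^m$. Hence $\gamma_{m'}<\delta$ for some $m'$ with
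$$m\le m'\le C_\nu(m+\log(1/\varepsilon)).$$

We claim that $\gamma_k<\varepsilon$ for all $k\ge m'$. Otherwise, let $b>m'$ be the first index with $\gamma_b\ge\varepsilon$, and let $a-1$ be the last index before $b$ with $\gamma_{a-1}<\delta$. Then $a,\dots,b$ are idle and have $\gamma_k\ge\delta$. Moreover, $\gamma_k<\varepsilon$ for $a\le k<b$, and $\gamma_a\le2\chi\delta$ by (2.4).

*Step 2: Growth on nearly straight pieces.* Let $a\le i<j\le b$, and suppose that $\|R_k\|\le R$ for $i<k<j$. By (3.3) and (3.9), for $i\le l<j$,
$$\|u_l-u_i\|\le\frac{2RC_0}{\|d_l\|}\sum_{k=i+1}^le^{-(l-k)/q}\le\frac{CR}{\|d_l\|}.$$
The ordered collinear points $z_k=x_i+\big(\sum_{l=i}^{k-1}\|s_l\|\big)u_i$ therefore satisfy $\|x_k-z_k\|\le CR\sum_{l=i}^{k-1}\alpha_l$. The sum in (3.7) is at most
$$E(i,j)=\frac{CR}\varepsilon\sum_{l=i}^{j-1}(j-l)\alpha_l.$$
By Theorem 4, $E(i,j)\le1/4$ implies $\gamma_j\le e^W\gamma_i$.

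*Step 3: Long directions.* Let $a'$ be the first index in $[a,b]$ with $\|d_{a'}\|\le\varepsilon^{-2}$, or $a'=b$ if there is none. If $a'>a$, then $\|d_{a'-1}\|>\varepsilon^{-2}$, and (3.9) gives
$$\alpha_l\le D/\|d_l\|\le C\varepsilon^2e^{-(a'-l)/q}\qquad(a\le l<a').$$
Taking $R=M$, we get $E(a,a')\le C\varepsilon\le1/4$. Thus in all cases
$$\gamma_{a'}\le2\chi e^W\delta<\varepsilon.$$
In particular $a'<b$, and so $\|d_{a'}\|\le\varepsilon^{-2}$.

*Step 4: The remaining indices.* Since $\|d_b\|\ge\varepsilon$, (3.9) gives $b-a'\le C\log(1/\varepsilon)$. Call $k\in(a',b]$ a corner if $\omega_k<A$, and let $J$ be the number of corners. Split $a',\dots,b$ into $J+1$ blocks by starting a new block at each corner.

At a corner, (2.5) and (3.8) give $\|d_k\|\le CA\|d_{k-1}\|$. Using (3.9) inside each block, we obtain for small $\varepsilon$
$$\varepsilon\le\|d_b\|\le C_0(C_0CA)^J\varepsilon^{-2}\le\varepsilon^{\nu J/2-3}.$$
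Hence $J\le8/\nu$.

If $k\in(a',b]$ is not a corner, then $h_k\le t_1\gamma_{k-1}$, so $\|R_k\|\le C\varepsilon$. Each block $[i,j]$ with $i<j$ thus has
$$E(i,j)\le CA\log^2(1/\varepsilon)\le1/4.$$
The gradient norm therefore grows by a factor of at most $e^W$ across each block, and by at most $2\chi$ at each corner. Consequently,
$$\gamma_b\le(2\chi)^{J+1}e^{(J+2)W}\delta<\Lambda\delta=\varepsilon,$$
a contradiction. □

We can now prove the main theorem. The passage from (3.6) to rates follows a standard pattern (see [2]), with Theorems 6 and 7 replacing the usual one-step decrease inequality.

**Theorem 8.** *Let Assumptions 3.1 and 3.2 hold. For all $\eta\in(0,1)$, $t\ge0$ and $0<\rho<\sigma<1$, every infinite run of Algorithm 2.1 satisfies*
$$\lim_{k\to\infty}\|g_k\|=0,\qquad \min_{j\le k}\|g_j\|=O(k^{-1/2}).$$
*Suppose in addition that (3.6) holds.*

*(i) If $\theta=1/2$, then $f_k-f_\infty$ and $\|g_k\|$ tend to zero R-linearly.*

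*(ii) If $1/2<\theta<1$, then*
$$f_k-f_\infty=O\big(k^{-1/(2\theta-1)}\big),\qquad \min_{j\le k}\|g_j\|=O\big(k^{-\theta/(2\theta-1)}\big),$$
$$\|g_k\|=O(k^{-p})\quad\text{for every }p<\frac1{4\theta-2}.$$

*In particular, for every analytic or semialgebraic $f$ satisfying Assumption 3.1,*
$$\|g_k\|=o(k^{-1/2}),\qquad \sum_k\|g_k\|^2<\infty,\qquad \min_{j\le k}\|g_j\|=o(k^{-1}).$$

*Proof.* Since $\Delta_m\to0$, Theorem 7 gives $\gamma_k\to0$. Theorem 6 with the constant function $\psi=\min_{j\le N}\gamma_j$ gives the rate $O(N^{-1/2})$.

Now assume (3.6), and take $\psi(z)=\mu z^\theta$ in Theorem 6.

If $\theta=1/2$, then $N\le C(1+\log(\Delta_1/\Delta_{N+1}))$, so $\Delta_k$ decays R-linearly. Apply Theorem 7 with $\nu=1$, $m=\lfloor k/(2C_\nu)\rfloor$ and $\varepsilon=e^{-ck}$. For a sufficiently small $c>0$, its hypotheses hold for all large $k$. Hence $\gamma_k<e^{-ck}$ for such $k$.

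If $\theta>1/2$, then $N\le C\Delta_{N+1}^{1-2\theta}$, so $\Delta_m\le C_2m^{-1/(2\theta-1)}$ for some $C_2$. Fix $\nu>0$, and apply Theorem 7 with
$$m=\lfloor k/(2C_\nu)\rfloor,\qquad \varepsilon=\big(C_2m^{-1/(2\theta-1)}\big)^{1/(2+\nu)}.$$
Since $\log(1/\varepsilon)=O(\log k)$, we obtain $\gamma_k=O(k^{-1/((2+\nu)(2\theta-1))})$. Here $\nu$ is arbitrary.

For the smallest gradient, let $\varepsilon=\min_{j\le N}\gamma_j$ and $\psi(z)=\max\{\varepsilon,\mu z^\theta\}$. Splitting the integral in (3.10) at $(\varepsilon/\mu)^{1/\theta}$ gives $N\le C\varepsilon^{1/\theta-2}$, which is the stated rate.

The final assertions follow from Theorem 3, because $1/(4\theta-2)>1/2$ and $\theta/(2\theta-1)>1$ for $1/2<\theta<1$. □

## 4 A Counterexample

We now show that Assumption 3.2 cannot be replaced by infinite differentiability, and that the constant $1/3$ in Theorem 2 is exact for $t>0$. We prescribe the iterates first and interpolate a function afterwards, as Powell [18], Mascarenhas [14] and Diao [8] do for other methods.

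**Theorem 9.** *Let $n\ge3$, $t>0$, $0<\eta<1/3$ and $0<\rho<\sigma<1$. There are a coercive $f\in C^\infty(\mathbb R^n)$ and a run of Algorithm 2.1 with $\|g_k\|=1$ for infinitely many $k$.*

*Consequently, for $t>0$, Assumption 3.1 guarantees $\lim\|g_k\|=0$ for all objectives and all runs if and only if $\eta\ge1/3$ or $n\le2$.*

*Proof.* Choose $r>1$ and $\lambda$ with
$$\frac32<r^2<\min\Big\{\frac1{2\eta},\frac74\Big\},\qquad 1<\lambda<r^2-\frac12.$$
Then $r^2-1/2<r$. Let $e_1,e_2,e_3$ be coordinate vectors, and put
$$\bar v_j=e_2\quad(j\text{ even}),\qquad \bar v_j=\frac{e_2+\sqrt{4r^2-1}\,e_3}{2r}\quad(j\text{ odd}).$$
Consecutive gradients with directions $\bar v_{j-1},\bar v_j$ and norm ratio $\gamma_j/\gamma_{j-1}=r$ have
$$\zeta_j=1-\frac1{2r^2}\in(0,1-\eta),\qquad \beta_j=r^2-\frac12\in(\lambda,r).\tag{4.1}$$

The run consists of cycles labeled $N=N_0,N_0+Q,N_0+2Q,\dots$. The even integer $Q$ is chosen in Step 3, and the even integer $N_0$ is then taken sufficiently large. Within cycle $N$ we use a local index starting at $-1$. All constants are independent of $N$.

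*Step 1: A small gradient and a direction of order one.* Put $\delta=r^{-N}$ and $w=\frac12(\sqrt{4-\sigma^2}\,e_1-\sigma e_2)$. Prescribe
$$x_0=\Big(\frac1{N+1}+N^{-3}\Big)e_1,\quad x_{-1}=x_0-w,\quad d_{-1}=-g_{-1}=\frac\delta\sigma w,\quad g_0=\delta e_2.$$
Then $|\tau_0|=\sigma^2/2\le\sigma$ and $\zeta_0=\sigma/2\in(0,1-\eta)$. Formula (2.8) gives
$$d_0=-\delta e_2+\frac{\sigma(\delta+t\sigma)}{\sqrt{4-\sigma^2}}\,e_1.$$
Since $t>0$, we have $1/C\le\|d_0\|\le C$ and $\|u_0-e_1\|\le Cr^{-N}$.

*Step 2: Growth of the gradient.* For $1\le j\le N$, let $v_j$ be the normalized projection of $\bar v_j$ onto $d_{j-1}^\perp$, and put $g_j=r^{j-N}v_j$. Then $\tau_j=0$.

By (4.1) and continuity, there is a fixed neighborhood of $e_1$ with the following property. As long as $u_0,\dots,u_{j-1}$ lie in it, $v_j$ is defined, no restart occurs at $j$, and $\lambda\le\beta_j\le r$. In that case
$$d_j=-g_j+\beta_jd_{j-1},\qquad \|d_j\|^2=\gamma_j^2+\beta_j^2\|d_{j-1}\|^2.$$
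Thus $\|d_j\|\ge\lambda^j\|d_0\|$, and (3.3) gives $\|u_j-u_{j-1}\|\le Cr^{j-N}\lambda^{-j}$.

These bounds sum to $O(\lambda^{-N})$ over $1\le j\le N$. For large $N$, induction therefore keeps every $u_j$ in the neighborhood, and
$$\|u_j-e_1\|+\|v_j-\bar v_j\|+\frac{\gamma_j}{\|d_j\|}\le C\lambda^{-N}\qquad(0\le j\le N).\tag{4.2}$$
Moreover, $\gamma_N=1$, and the recurrence for $\|d_j\|^2$ gives $\|d_N\|\le C_3r^N$ for some $C_3$.

For $1\le j\le N$, choose $x_j$ on the ray from $x_{j-1}$ along $d_{j-1}$, with first coordinate $1/(N+1-j)+N^{-3}$. Choose $x_{N+1}$ on the next ray, with first coordinate $2+N^{-3}$. By (4.2), these points lie within $C\lambda^{-N}$ of the axis $\mathbb Re_1$.

*Step 3: Return by restarts.* Fix points $P_0=2e_1,P_1,\dots,P_m=-w$ with two properties. First, $P_1,\dots,P_m$ are distinct and off the axis. Second, consecutive vectors in the list
$$-e_2,\ P_1-P_0,\ \dots,\ P_m-P_{m-1},\ w$$
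have positive inner products. To obtain them, inscribe a fine polygon in a regular $C^1$ arc from $2e_1$ to $-w$ with end tangents $-e_2$ and $w$, and perturb its inner vertices slightly.

Put $x_{N+1+l}=P_l+N^{-3}e_1$ for $0<l<m$, and let $x_{N+1+m}$ be the first point of the next cycle. Then $x_{N+1+l}\to P_l$ as $N\to\infty$, for $0\le l\le m$.

For $0\le l<m$, let $g_{N+1+l}$ point opposite to the outgoing step, with norm $\vartheta^{l+1}r^{-N}$. For large $N$, the cosines between consecutive gradients among $g_N,\dots,g_{N+1+m}$ exceed a constant $c_0>0$ determined by the polygon. Choose
$$\vartheta=\min\{c_0,\sigma,\sigma/C_3\},\qquad r^{-Q}\le\sigma\vartheta^{m+1}.$$
Each of the corresponding norm ratios is at most $\vartheta\le c_0$. Hence $g_j^Ty_{j-1}\le0$ for $N+1\le j\le N+1+m$, and the method restarts at all these points.

The curvature condition holds on the step leaving $x_N$, since $\vartheta r^{-N}\|d_N\|\le\sigma$. It holds on the remaining steps because $\vartheta\le\sigma$.

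*Step 4: Function values.* Concatenate the cycles, and let $k$ be the global index. All steps have bounded length. By (4.2) and Step 3, every step of cycle $N$ satisfies
$$\alpha_k\gamma_k^2=\|s_k\|\gamma_k^2/\|d_k\|\le C\lambda^{-N}.$$
Prescribe $f_k=\sum_{l\ge k}\alpha_l\gamma_l^2$. The first inequality of (2.2) then holds, and $f_k=O(N\lambda^{-N})$ in cycle $N$.

*Step 5: Interpolation.* Let $\varphi\in C^\infty(\mathbb R)$ equal $1$ on $[-1/16,1/16]$ and vanish outside $[-1/8,1/8]$. Let $\Psi\in C_c^\infty(\mathbb R^n)$ equal $1$ near the segment $[0,e_1]$ and vanish near $P_0,\dots,P_m$. Define
$$F(x)=\Psi(x)\sum_{i\ge1}r^{1-i}\,\varphi\big(i^2(e_1^Tx-1/i)\big)\,\bar v_{i-1}^Tx.$$
The summands have disjoint supports. The function $F$ is $C^\infty$, because $r^{-i}$ decays faster than every power of $i$.

Consider the point with local index $0\le j\le N$, and put $i=N+1-j$. Near this point $F(x)=r^{j-N}\bar v_j^Tx$, since $i^2N^{-3}<1/16$ and $N$ is even. Near the other points of the cycle, $F$ vanishes. Therefore, throughout cycle $N$,
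$$|f_k-F(x_k)|+\|g_k-\nabla F(x_k)\|\le CN\lambda^{-N}.\tag{4.3}$$

Each point of cycle $N$ is at distance at least $N^{-4}$ from every other iterate. To see this, group the iterates by their nominal position, $e_1/i$ or $P_l$.

- Within a group, the first coordinates differ by at least $N^{-3}-(N+1)^{-3}\ge N^{-4}$.
- A point assigned to $e_1/i$, where $i\le N+1$, is at distance at least $i^{-2}/16\ge N^{-4}$ from those assigned to $e_1/i'$, $i'\ne i$.
- All other pairs of groups are separated by a fixed positive distance.

Let $N(k)$ be the cycle containing $k$. Let $U$ be a smooth coercive function vanishing on a ball that contains all iterates in its interior. Set
$$f(x)=F(x)+U(x)+\sum_k\varphi\big(N(k)^4\|x-x_k\|\big)\Big[f_k-F(x_k)+(g_k-\nabla F(x_k))^T(x-x_k)\Big].$$
Cycle $N$ contributes $O(N)$ terms. By (4.3), their derivatives of any fixed order are bounded by a power of $N$ times $\lambda^{-N}$. Hence the series converges uniformly with all its derivatives, and its sum has compact support.

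Thus $f$ is $C^\infty$ and coercive, so it satisfies Assumption 3.1. By the separation of the iterates, $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$. The prescribed sequence is therefore a run of Algorithm 2.1, and each cycle contains a gradient of norm one.

The final equivalence follows from Theorem 2(ii). □

**Remark 1.** The hypothesis $t>0$ matters in Theorem 9. For $t=0$ and $k\in K$, the identity $\beta_k\gamma_{k-1}/\gamma_k=\zeta_k\omega_k$ and Theorem 1 give
$$\frac{\|d_k\|}{\gamma_k}\le\chi+(1-\eta)\chi\frac{\|d_{k-1}\|}{\gamma_{k-1}}.$$
The ratio is then bounded for every $\eta>1-1/\sqrt2$, and (3.1) gives $\gamma_k\to0$. We do not determine the exact threshold for $t=0$. Theorems 2 and 8 do include this case.

## 5 Conclusions

The restart test of NPRP ties the growth of the gradient to its rotation. For analytic and definable functions, that rotation is bounded along lines. With a bounded level set and a Lipschitz gradient, this turns the lower limit in [9] into a full limit, so every accumulation point is stationary. For analytic and semialgebraic functions it also gives rates for the last gradient.

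For general functions under the assumptions of [9], with $t>0$ and $n\ge3$, the full limit is guaranteed exactly when $\eta\ge1/3$. These results concern gradients and function values; convergence of $\{x_k\}$ to a single point is not asserted.

## References

[1] P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, **16**(2):531–547, 2005.

[2] H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.*, **116**:5–16, 2009.

[3] J. Bolte, A. Daniilidis and A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.*, **17**(4):1205–1223, 2007.

[4] R. Chan–Renous-Legoubin and C.W. Royer. A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. *EURO J. Comput. Optim.*, **10**:100044, 2022.

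[5] W. Cheng. A two-term PRP-based descent method. *Numer. Funct. Anal. Optim.*, **28**:1217–1230, 2007.

[6] Y.H. Dai and L.Z. Liao. New conjugacy conditions and related nonlinear conjugate gradient methods. *Appl. Math. Optim.*, **43**(1):87–101, 2001.

[7] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530, 2023.

[8] R. Diao. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686, 2026.

[9] X.L. Dong, H.W. Liu, Y.B. He, S. Babaie-Kafaki and R. Ghanbari. A new three-term conjugate gradient method with descent direction for unconstrained optimization. *Math. Model. Anal.*, **21**(3):399–411, 2016.

[10] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, **84**(2):497–540, 1996.

[11] J.Ch. Gilbert and J. Nocedal. Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.*, **2**(1):21–42, 1992.

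[12] L. Grippo and S. Lucidi. A globally convergent version of the Polak–Ribière conjugate gradient method. *Math. Program.*, **78**:375–391, 1997.

[13] W.W. Hager and H. Zhang. A new conjugate gradient method with guaranteed descent and an efficient line search. *SIAM J. Optim.*, **16**(1):170–192, 2005.

[14] W.F. Mascarenhas. The divergence of the BFGS and Gauss Newton methods. *Math. Program.*, **147**:253–276, 2014.

[15] H. Mohammad, M.S. Muhammad, K. Mohammed and H. Choi. A family of spectral restart conjugate gradient methods with iterative complexity, and their applications to image restoration. arXiv:2612.02940, 2026.

[16] Y. Narushima, H. Yabe and J.A. Ford. A three-term conjugate gradient method with sufficient descent property for unconstrained optimization. *SIAM J. Optim.*, **21**(1):212–230, 2011.

[17] A. Neumaier, M. Kimiaei and B. Azmi. Globally linearly convergent nonlinear conjugate gradients without Wolfe line search. *Numer. Algorithms*, **97**:1607–1633, 2024.

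[18] M.J.D. Powell. Nonconvex minimization calculations and the conjugate gradient method. In *Numerical Analysis*, Lecture Notes in Math. 1066, pp. 122–141. Springer, 1984.

[19] Y. Wu. A modified three-term PRP conjugate gradient algorithm for optimization models. *J. Inequal. Appl.*, **2017**:97, 2017.

[20] L. Zhang, W. Zhou and D.H. Li. A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence. *IMA J. Numer. Anal.*, **26**(4):629–640, 2006.
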